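# Rollout Coverage: Sharp Long-Horizon Error Bounds for Zero-Shot Physics Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent world models are trained on short rollouts in a narrow range of a physical parameter, and are then run for longer at other values. The existing guarantee for the linear feature model of Semigroup-JEPA uses only the one-step error, and leaves the growth of the learned operator at the test parameter uncontrolled. In this work, we bound the test error by training errors alone and determine its worst-case order. Consider any analytic law with spectral radius at most one at the training and test parameters, and let $\nu\geq1$ be the generic size of its largest Jordan block on the unit circle. If the one-step and $K$-step training errors are at most a small $\epsilon$, the $h$-step error at a generic unseen parameter is $O(\epsilon(1+h/K)^{2\nu-1})$ until this quantity reaches order one. The constant does not depend on $K$, and a matching lower bound holds for every such law. The result covers every compact analytic family of encoders and predictors, with no shared law basis. For undamped laws with a shared basis, we give an explicit dimension-free version.

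## 1 Introduction

A latent world model should stay accurate for many steps, including in environments it was not trained on. Semigroup-JEPA [Liu et al., 2026] pursues both aims by conditioning its predictor on gravity and training it on $K$-step rollouts. Its main theorem bounds the one-step error at an unseen gravity through a coverage factor, and then propagates that error with powers of the learned operator. The rollout length $K$ does not enter the bound. As its authors note, the remaining test-time quantities also keep it from being a guarantee on its own. This leaves the question:

> *How far ahead can a model predict at an unseen gravity, if all we know is its error at the training gravities?*

A direct use of the coverage argument does not answer it. Even for an affine law, the $K$-step error is a polynomial of degree $K$ in gravity. Extrapolating such a polynomial beyond an interval can cost a factor exponential in $K$.

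We show that this cost is not paid. A small rollout loss forces a fixed number of spectral moments of the error to be small, each by a definite power of $K$. These moments do not depend on $K$, so they extrapolate at a fixed cost, and they control every horizon at the test gravity. Training error $\epsilon$ then guarantees accurate prediction for about $K\epsilon^{-1/(2\nu-1)}$ steps, and in the worst case for no longer.

**Related work.** Our starting point is Theorems H.4 and H.12 of Liu et al. [2026]. Other recent rollout bounds also propagate a one-step residual through the learned operator [You et al., 2026; Krishnan and Deka, 2026]. Somalwar et al. [2026] compare the statistical efficiency of single-step and multi-step training for one fixed system. Transfer inequalities for static regression are known for polynomial, finite-feature and holomorphic classes [Demanet and Townsend, 2019; Kalavasis et al., 2024; Wei et al., 2026; Adcock et al., 2026]. Their constants depend on the class containing the residual, which for rollouts grows with $K$. To our knowledge, no earlier result transfers a rollout loss across parameters uniformly in $K$.

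Two ideas are borrowed. Lemma A.7 combines the Bautin-ideal method [Roytwarf and Yomdin, 1997; Yomdin, 2014] with classical propagation of smallness. The principle that $K$ repetitions resolve an eigenphase to order $1/K$ is familiar from quantum gate calibration [Kimmel et al., 2015].

## 2 Problem Setting

### 2.1 Model and training objective

**Linear feature model.** We use the model of Liu et al. [2026], but let the parameter $g$ range over a connected open set $G\subset\mathbb R^{d_g}$. We still call it gravity. Features, latents and predictions satisfy
$$\phi_{t+1}=T(g)\phi_t+\xi_{t+1},\qquad z_t=W\phi_t,\qquad \widehat z_h=A(g)^hz_0,$$
where $WW^\top=I_{d_z}$ and $d_z\le d_\phi$. A *model* is a pair $(W,A)$. Its $h$-step defect is
$$D_h(g)=WT(g)^h-A(g)^hW .$$
For a physical state $s_h=C_{\rm phys}\phi_h$ and a linear probe $R$, unrolling the true dynamics gives
$$s_h-R\widehat z_h=(C_{\rm phys}-RW)\phi_h+RD_h(g)\phi_0+RW\sum_{j<h}T(g)^{h-1-j}\xi_{j+1}.\tag{1}$$
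Only the middle term involves the predictor, so our task is to bound $D_h$. Unmarked matrix norms are Frobenius norms.

**Training objective.** Let $0<\gamma\le1$, and let the weights $w_k\propto\gamma^{k-1}$, $1\le k\le K$, sum to one. Define
$$\epsilon_K^2=\mathbb E_{g\sim P_{\rm tr}}\sum_{k=1}^Kw_k\|D_k(g)\|^2 .$$
If $\mathbb E[\xi_j\mid\phi_0,g]=0$ and $\mathbb E[\phi_0\phi_0^\top\mid g]\succeq\sigma_0^2I$, the rollout loss exceeds its noise part by at least $\sigma_0^2\epsilon_K^2$. For $K=1$ we have $\epsilon_1^2=\epsilon_{\rm op}^2+\epsilon_{\rm cl}^2$, in terms of the predictor and closure errors of Liu et al.

The *effective rollout length* is $N=\min\{K,\lfloor1/(1-\gamma)\rfloor\}$, with $N=K$ when $\gamma=1$. We have $\gamma^{N-1}\ge1/e$ and $N/e\le\sum_{k\le K}\gamma^{k-1}\le2N$. If $K>N$, then also $1-\gamma\ge1/(2N)$. Hence
$$w_k\ge\frac1{2eN}\quad(k\le N),\qquad w_k\le\frac{e^2}{N}e^{-k/(2N)}\quad(k\le K).\tag{2}$$

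### 2.2 Laws and model classes

**Regular gravities.** For a real-analytic $T$, Lemma A.6 constructs a function $\omega\not\equiv0$ that is a polynomial in the entries of $T(g)$. We call $g$ *regular* if $\omega(g)\ne0$ and $T(g)$ has spectral radius at most one. The set $\{\omega=0\}$ has measure zero, and it is finite for a polynomial law in one variable.

The largest Jordan block of $T(g)$ on the unit circle has the same size $\nu$ at all regular gravities. We put $\nu=0$ if there is no such block. Free flight has $\nu=3$. The linearized pendulum $T(g)=\left(\begin{smallmatrix}1-g&1\\-g&1\end{smallmatrix}\right)$, $0<g<4$, has $\nu=1$.

**Model classes.** We consider two types.

- **(F) Finitely many parameters.** The models are $(W_\theta,A_\theta)$ with $\theta$ in a compact set $\Theta\subset\mathbb R^{d_\theta}$. Both maps are real analytic in $(\theta,g)$ near $\Theta\times G$.
- **(H) Bounded holomorphic predictors.** The encoder is arbitrary. The predictors extend holomorphically to one complex neighbourhood of $G$, and are uniformly bounded on each of its compact subsets.

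Type (F) allows any fixed network with bounded weights and analytic activations to generate $A(g)$. Type (H) allows networks $\sum_jB_j\tanh(a_jg+b_j)$ of any width, with $\max_j|a_j|$ and $\sum_j\|B_j\|$ bounded.

**Baseline.** Liu et al. assume that $T$ and $A$ are linear combinations of one basis $\psi(g)$, with $M_\psi=\mathbb E[\psi\psi^\top]\succ0$. They bound the systematic part of the physical error by
$$\Big(\sum_{j<h}\|RA(g_\star)^j\|_2\Big)\sqrt{\mathcal L_{\rm law}(g_\star)}\,(B_z\epsilon_{\rm op}+B_\phi\epsilon_{\rm cl}).\tag{3}$$
Here $\mathcal L_{\rm law}=\psi^\top M_\psi^{-1}\psi$, and $B_z,B_\phi$ bound the test trajectory. When $\psi$ is analytic, their models with $\epsilon_1\le1$ have bounded coefficients and form a class of type (F).

## 3 Theoretical results

All upper bounds use the function
$$\Phi_\nu(\eta,t)=\eta\,(1+t)^{2\nu-1}\exp(\eta^{1/\nu}t),\qquad\Phi_0=0.$$
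The exponential factor is at most $e$ as long as $\eta(1+t)^{2\nu-1}\le1$.

**General laws.** The main result makes no assumption on the stability of the learned operator.

**Theorem 1 (Rollout error at an unseen gravity).** *Let $T$ be real analytic. Suppose $P_{\rm tr}$ dominates a positive multiple of Lebesgue measure on some set of regular gravities of positive measure. Fix a class of type (F) or (H) and a compact set $Q$ of regular gravities.*

*There are constants $C,\epsilon_0>0$, $\varrho\in(0,1)$ and $\alpha\in(0,1]$, independent of $K$ and $\gamma$, such that every model with $\max\{\epsilon_1,\epsilon_K\}\le\epsilon_0$ satisfies*
$$\|D_h(g_\star)\|\le C\epsilon_1^{\alpha}\varrho^h+\Phi_\nu\big(C\epsilon_K^{\alpha},\,h/N^{\alpha}\big)\qquad\text{for all }g_\star\in Q,\ h\ge1 .$$
*For type (F), $\alpha=1$.*

Substituting this into (1) removes the learned gain and the trajectory bounds that appear in (3). The rate for type (F) is optimal for every law.

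**Theorem 2 (Matching lower bound).** *Let $T$ be real analytic with $\nu\ge1$. Let $P_{\rm tr}$ be supported on a compact set of regular gravities, and let $g_\star$ be regular. There are a matrix $U$ and constants $c,h_0>0$ with the following property. For all $K$, $\gamma$ and $\epsilon\in(0,1]$, some model $W=I$, $A=T+\theta U$ with $\theta\in[0,1]$ has $\max\{\epsilon_1,\epsilon_K\}\le\epsilon$ and*
$$\|D_h(g_\star)\|\ge c\,\epsilon\,(h/N)^{2\nu-1}\qquad\text{for }h_0\le h\le N\epsilon^{-1/(2\nu-1)} .$$

Suppose both theorems apply, and take a type (F) class that contains these models. For $\epsilon\le\epsilon_0$ and $\max\{N,h_0\}\le h\le N\epsilon^{-1/(2\nu-1)}$, we obtain
$$\sup_{\max\{\epsilon_1,\epsilon_K\}\le\epsilon}\|D_h(g_\star)\|\ \asymp\ \epsilon\,(h/N)^{2\nu-1}.$$
The case $K=1$ shows that no guarantee based on $\epsilon_1$ alone can beat $\epsilon_1h^{2\nu-1}$.

**Explicit coverage.** For undamped laws with a shared basis, the dependence on $g_\star$ can be made explicit, and analyticity is not needed. Let $\mathcal P_j$ be the real polynomials of degree at most $j$ in $\psi(g)$. Define
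$$\mathcal L_j(g)=\sup\{f(g)^2:\ f\in\mathcal P_j,\ \mathbb E_{P_{\rm tr}}f^2\le1\}.$$
This is the reciprocal Christoffel function. If the basis includes a constant, then $\mathcal L_1=\mathcal L_{\rm law}$.

**Theorem 3 (Dimension-free bound).** *Let the entries of $T$ and $A$ lie in $\mathcal P_1$. Suppose $q_g(T(g))^\nu=0$, where*
$$q_g(x)=x^\ell+\sum_{j=1}^\ell a_j(g)x^{\ell-j},\qquad a_j\in\mathcal P_j .$$
*Suppose that, at $g_\star$ and $P_{\rm tr}$-almost everywhere, the roots of $q_g$ are simple, have modulus one, and are at least $3\varsigma$ apart, where $0<\varsigma<1/3$.*

*Put $d=\nu\ell$ and $\mathcal L=\mathcal L_{2d-1}$. Assume $\mathcal P_{2d-1}\subset L^2(P_{\rm tr})$ and $\mathcal L(g_\star)<\infty$. Choose $\tau>0$ so that $\mathbb E[\mathcal L\mathbf 1_B]\le\frac12$ whenever $P_{\rm tr}(B)\le\tau$.*

*There are $c,C>0$, depending only on $d$ and $\varsigma$, such that the following holds. If $N\ge2d-1$, $\epsilon_K\le c\sqrt\tau$ and $\eta:=\sqrt{\mathcal L(g_\star)}\,\epsilon_K\le c$, then*
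$$\|D_h(g_\star)\|\le\Phi_\nu(C\eta,\,h/N)\qquad\text{for all }h\ge1 .$$

Such a $\tau$ exists because $\mathbb E\mathcal L\le\dim\mathcal P_{2d-1}$. Proposition A.8 shows that the factor $\sqrt{\mathcal L_{2\nu-1}(g_\star)}$ is optimal over affine laws with $(T-I)^\nu=0$.

**Free flight.** Here $\psi=(1,g)^\top$ and $(T-I)^3=0$. Let $P_{\rm tr}=\mathcal N(\mu_{\rm tr},\sigma_{\rm tr}^2)$, so that $\tau$ can be taken to be an absolute constant. Let $N\ge5$, which includes the choice $K=5$, $\gamma=0.95$ of Liu et al. With the Hermite polynomials $\mathrm{He}_j$,
$$\eta^2=\epsilon_K^2\sum_{j=0}^5\frac1{j!}\,\mathrm{He}_j\Big(\frac{g_\star-\mu_{\rm tr}}{\sigma_{\rm tr}}\Big)^2 .$$
Whenever $\eta\le c$, Theorem 3 gives $\|D_h(g_\star)\|\le C\eta(1+h/N)^5$ for $h\le N\eta^{-1/3}$, with absolute constants.

To compare the bounds on one model, take $W=R=I$ and $A=T+\theta e_1e_3^\top$, a constant drift in position. Then $D_k=-k\theta e_1e_3^\top$ and $\epsilon_K\asymp N\theta$. At a fixed $g_\star\ne0$, the bound (3) has order $\theta h^5$. For $h\ge N$ in the range above, ours has order $\theta h^5/N^4$.

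> **Takeaway.** In a finitely parametrized class, reaching a given error at rollout length $N$ multiplies the guaranteed prediction horizon by $N$. This holds at unseen gravities too, and the order cannot be improved.

## 4 Why Does the Rollout Gain Survive a Change of Gravity?

Write $\mathcal R(\zeta)=W(\zeta-T)^{-1}-(\zeta-A)^{-1}W$. For each eigenvalue $\lambda$ of $T$ on the unit circle, define the *spectral moments*
$$X_{\lambda,r}=\frac1{2\pi i}\oint_{|\zeta-\lambda|=\varsigma}(\zeta-\lambda)^r\,\mathcal R(\zeta)\,d\zeta ,\tag{4}$$
where $\varsigma$ is small. The proof has three stages.

- **Training makes the moments small.** At a training gravity, rollout error $\epsilon$ over $N$ steps forces $\|X_{\lambda,r}\|\lesssim\epsilon N^{-r}$. This is not a linearization: it holds as soon as $\epsilon$ is below a threshold independent of $N$.
- **The moments extrapolate.** Their symmetric combinations are holomorphic in $g$ and do not involve $N$. Eigenvalues may collide on the real path to $g_\star$, so we continue the moments around those points through complex gravities.
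- **The first $2\nu$ moments control all horizons.** For $r\ge\nu$, the true dynamics drop out of (4) and the moments become submultiplicative. The growth of the learned operator is thus controlled by the training error.

## 5 Conclusion

We determined the worst-case order of the rollout error at an unseen gravity in the linear feature model. It depends on the training error, the ratio of test horizon to training horizon, and the largest undamped Jordan block. The shared law basis can be replaced by analytic dependence on gravity.

**Limitations.** The constants in Theorem 1 are not explicit, and the theorem is informative only for classes that can reach error $\epsilon_0$. We do not determine the best $\alpha$ for type (H). Unlike (3), our bounds need small training error, a spectral condition on the true law, and more coverage than $M_\psi\succ0$. Appendix A.7 gives examples of what fails otherwise. The analysis concerns population errors and predictors that are linear in the latent. It does not treat actions or contacts.

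## A Theory of rollout transfer

The argument is organized as follows.

- Sections A.1 and A.2 work at one gravity and relate rollout error to the moments (4).
- Sections A.3 and A.4 move between gravities and prove Theorem 1.
- Section A.5 proves Theorem 3.
- Sections A.6 and A.7 prove the lower bounds.

Throughout, $n=2\nu-1$ and $\Delta Y_k=Y_{k+1}-Y_k$. Constants $c,C$ may change from line to line. We often use $\|MW\|=\|M\|$, which holds for every complex matrix $M$ of compatible size.

### A.1 A single undamped eigenvalue

Let $\nu\ge1$. Call a matrix sequence *admissible* if
$$Y_k=P(k)-V^kW\qquad(k\ge0),$$
where $P$ is a matrix polynomial of degree less than $\nu$ and $V$ is a complex square matrix. For $r\ge\nu$ we have $\Delta^rY_0=-(V-I)^rW$. Therefore
$$\|\Delta^{r+\nu}Y_0\|\le\|\Delta^\nu Y_0\|\,\|\Delta^rY_0\|\qquad(r\ge\nu).\tag{5}$$

**Lemma A.1 (Small differences control every horizon).** *Let $Y$ be admissible and $L>0$. If $\|\Delta^rY_0\|\le\eta L^{-r}$ for $0\le r\le n$, then $\|Y_h\|\le\Phi_\nu(\eta,h/L)$ for all $h$.*

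*Proof.* Put $t=h/L$. By (5), $\|\Delta^{r+\nu j}Y_0\|\le\eta^{1+j}L^{-r-\nu j}$ for $\nu\le r\le n$ and $j\ge0$. Newton's formula $Y_h=\sum_r\binom hr\Delta^rY_0$ and the inequality $(r+\nu j)!\ge r!\,(\nu j)!$ give
$$\|Y_h\|\le\eta\sum_{r=0}^n\frac{t^r}{r!}\sum_{j\ge0}\frac{(\eta^{1/\nu}t)^{\nu j}}{(\nu j)!}\le\Phi_\nu(\eta,t).\qquad\square$$

**Lemma A.2 (A small rollout error forces small differences).** *Let $Y$ be admissible, $N\ge n$, and $\eta^2=N^{-1}\sum_{k=0}^N\|Y_k\|^2$. There are $c,C>0$, depending only on $\nu$, such that $\max\{\eta,\|Y_0\|\}\le c$ implies*
$$\|\Delta^rY_0\|\le C\eta N^{-r}\qquad(0\le r\le n).$$

*Proof.* If $N<4n$ or $\eta=0$, use $\|Y_k\|\le\sqrt N\eta$ for $k\le n$. Otherwise put $\mu=\max\{\eta,\|Y_0\|\}$ and $L=\lfloor N/(4n)\rfloor\ge N/(8n)$.

*Step 1: most step sizes are good.* Call $m\in\{1,\dots,4L\}$ good if $\|Y_{jm}\|\le3n\mu$ for $1\le j\le n$, and bad otherwise. At most $N/(9n^2)$ indices $k\le N$ have $\|Y_k\|>3n\mu$. Each of them spoils at most $n$ values of $m$. So fewer than $L$ values are bad.

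For a good $m$, let $J_r$ be the $r$th difference at $0$ of the admissible sequence $(Y_{jm})_{j\ge0}$. Then $\|J_r\|\le\beta:=3n2^n\mu$ for $r\le n$. Choose $c$ so that $\beta\le4^{-\nu}$. Induction with (5) gives
$$\|J_r\|\le\beta\,4^{n-r}\qquad(r\ge0).\tag{6}$$
Since $\|(V^m-I)^\nu\|=\|J_\nu\|\le4^{-\nu}$, every eigenvalue $v$ of $V$ satisfies $|v^m-1|\le1/4$.

*Step 2: there is no aliasing.* Let $1\le k\le2L$. Some $m\le2L$ has both $m$ and $m+k$ good. Hence $v^k=v^{m+k}/v^m$ has principal argument in $(-\pi/2,\pi/2)$.

It follows by induction that $|k\arg v|<\pi/2$ for all $k\le2L$. Indeed, the bounds for $1$ and $k$ give $|(k+1)\arg v|<\pi$, so $(k+1)\arg v$ is the principal argument of $v^{k+1}$.

*Step 3: interpolation.* Fix a good $m\in(L,2L]$, so that $m>N/(4n)$. By Steps 1 and 2, the identity $x^k=\sum_r\binom{k/m}r(x^m-1)^r$ holds with uniform convergence near each eigenvalue of $V$. It therefore holds with $V$ in place of $x$. Together with Newton's formula for $P$, this gives
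$$Y_k=y(k/m),\qquad y(t)=\sum_{r\ge0}\binom trJ_r .$$
By (6) and $\big|\binom tr\big|\le\binom{|t|+r-1}r$, the function $y$ is entire and $\|y(t)\|\le4^n\beta(4/3)^{|t|}$. Cauchy's estimates bound $y,y',\dots,y^{(n)}$ by $C\mu$ on $[0,n]$. Hence
$$\|\Delta^rY_0\|\le C\mu\,m^{-r}\le C\mu N^{-r}\qquad(r\le n).$$

*Step 4: $\mu\le C\eta$.* Suppose $\mu=\|Y_0\|$. The bound on $y'$ gives $\|Y_k-Y_0\|\le C\mu k/N$ for $k\le m$. So $\|Y_k\|\ge\mu/2$ for $0\le k\le c'N$, where $c'>0$ depends only on $\nu$. Thus $\eta^2\ge c'\mu^2/4$. $\square$

### A.2 Rollout error under a fixed gravity

Fix $0<\varsigma<1/3$. Suppose $p(T)=0$, where $p=bq^\nu$ has degree $d$, the polynomials $b$ and $q$ are monic, and:

- the roots of $q$ are simple, have modulus one, and are at least $3\varsigma$ apart;
- the roots of $b$ have modulus at most $1-3\varsigma$.

We take $q=1$ if $\nu=0$. Constants in this subsection depend only on $d$ and $\varsigma$. For a polynomial $f$, define $D[f]=Wf(T)-f(A)W$. Also put
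$$\kappa=\max_{k<2d}\|D_k\|,\qquad\mathcal E^2=\frac1N\sum_{k=1}^N\|D_k\|^2 .$$
Let $\mathcal C_\lambda$ be the circle of radius $\varsigma$ about a root $\lambda$ of $q$. Let $\mathcal C_0$ be the circle $|\zeta|=1-2\varsigma$.

**Lemma A.3 (Separating the eigenvalues).** *If $\kappa\le c$, every eigenvalue of $A$ is within $\varsigma/2$ of a root of $p$. Moreover, let $\mathcal C$ be one of the circles above, let $\chi$ be holomorphic near the closed disc it bounds, and let $f$ be a polynomial. Then*
$$\Big\|\oint_{\mathcal C}\chi f\,\mathcal R\,d\zeta\Big\|\le C\sup_{\mathcal C}|\chi|\ \max_{0\le j<2d}\|D[x^jf]\| .$$

*Proof.* We have $\|p(A)\|=\|D[p]\|\le2^d\kappa$, which we make at most $(\varsigma/2)^d$. This proves the first claim. It also gives $|p(\zeta)|\ge\varsigma^d\ge2\|p(A)\|$ on $\mathcal C$.

Let $p_\zeta(x)=(p(\zeta)-p(x))/(\zeta-x)$. Then
$$(\zeta-T)^{-1}=\frac{p_\zeta(T)}{p(\zeta)},\qquad(\zeta-A)^{-1}=(p(\zeta)-p(A))^{-1}p_\zeta(A).$$
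Since $D[fpp_\zeta]=-(fpp_\zeta)(A)W$, it follows that
$$Wf(T)(\zeta-T)^{-1}-f(A)(\zeta-A)^{-1}W=\frac{D[fp_\zeta]+(p(\zeta)-p(A))^{-1}D[fpp_\zeta]}{p(\zeta)} .$$
The polynomials $p_\zeta$ and $pp_\zeta$ have degree below $2d$ and bounded coefficients. So the right side has norm at most $C\max_{j<2d}\|D[x^jf]\|$ on $\mathcal C$. The left side differs from $f(\zeta)\mathcal R(\zeta)$ by a polynomial in $\zeta$, which contributes nothing to the integral. $\square$

**Proposition A.4 (Rollout error and spectral moments).** *Assume $\kappa\le c$.*

*(a) If $N\ge2d-1$ and $\mathcal E\le c$, then $\|X_{\lambda,r}\|\le C\mathcal EN^{-r}$ for all roots $\lambda$ of $q$ and all $r\ge0$.*

*(b) If $\|X_{\lambda,r}\|\le\eta L^{-r}$ for all $\lambda$ and all $r\le n$, then*
$$\|D_h\|\le C\kappa(1-2\varsigma)^h+\Phi_\nu(d\eta,h/L).$$
*The first term is absent when $b=1$.*

*Proof.* Let $\Pi$ and $\widehat\Pi$ be the Riesz projectors of $T$ and $A$ for $\mathcal C_\lambda$. Define
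$$Y_{\lambda,k}=\frac1{2\pi i}\oint_{\mathcal C_\lambda}(\zeta/\lambda)^k\,\mathcal R\,d\zeta=\lambda^{-k}\big(WT^k\Pi-A^k\widehat\Pi W\big).$$
Because $(T-\lambda)^\nu\Pi=0$, this sequence is admissible, with
$$V=\lambda^{-1}A\widehat\Pi+I-\widehat\Pi,\qquad P(k)=\lambda^{-k}WT^k\Pi+(I-\widehat\Pi)W .$$
Its differences are $\Delta^rY_{\lambda,0}=\lambda^{-r}X_{\lambda,r}$.

(a) First let $r\le n$. If $N<4d$, Lemma A.3 gives $\|X_{\lambda,r}\|\le C\kappa\le C\mathcal E$, which suffices. If $N\ge4d$, use Lemma A.3 with $f=x^k$ to get $\|Y_{\lambda,k}\|\le C\max_{j<2d}\|D_{k+j}\|$. Then apply Lemma A.2 with $N-2d\ge N/2$ in place of $N$. Since $C\mathcal E\le1$ for small $c$, inequality (5) extends the bound to all $r$.

(b) The circles enclose all eigenvalues of $T$ and $A$, so
$$D_h=\sum_\lambda\lambda^hY_{\lambda,h}+\frac1{2\pi i}\oint_{\mathcal C_0}\zeta^h\,\mathcal R\,d\zeta .$$
Apply Lemma A.1 to each term of the sum. Apply Lemma A.3 with $f=1$ and $\chi=\zeta^h$ to the integral. If $b=1$, the circle $\mathcal C_0$ encloses no eigenvalue. $\square$

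Without damping, the hypothesis on $\kappa$ follows from the rollout error.

**Lemma A.5 (Rollout error controls the first steps).** *If $b=1$, $N\ge2d-1$ and $\mathcal E\le c$, then $\kappa\le C\mathcal E$.*

*Proof.* This is immediate for $N<4d$. Otherwise fix $k<2d$. Averaging over $1\le m\le N/(4d)$ gives an $m$ with
$$\sum_{j=1}^{2d}\big(\|D_{jm}\|^2+\|D_{k+jm}\|^2\big)\le32d^2\mathcal E^2 .$$
Let $u(x)=\prod_\lambda(1-x^m/\lambda^m)^\nu$, so that $u(T)=0$. Both $1-u$ and $u(1-u)$ are combinations of $x^m,\dots,x^{2dm}$ with bounded coefficients. Since $D[1]=0$, we get $\|u(A)\|=\|D[1-u]\|\le C\mathcal E\le\frac12$.

Also $D[x^ku(1-u)]=(I-u(A))\,D[x^ku]$. Hence
$$\|D_k\|\le\|D[x^k(1-u)]\|+2\|D[x^ku(1-u)]\|\le C\mathcal E.\qquad\square$$

### A.3 Changing the gravity

We first show that the split into damped and undamped modes has the same form at all regular gravities.

**Lemma A.6 (Splitting the spectrum).** *Let $T$ be real analytic on $G$, and let $\mathcal O$ be the real algebra generated by $1$ and the entries of $T$. There are $\omega\in\mathcal O\setminus\{0\}$, an integer $\nu\ge0$, and monic $b,q\in\mathcal O[1/\omega][x]$, with $q=1$ exactly when $\nu=0$, such that the following hold wherever $\omega(g)\ne0$.*

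*(a) We have $b_g(T(g))\,q_g(T(g))^\nu=0$. The roots of $q_g$ are simple, nonzero, and not roots of $b_g$. This remains true for the holomorphic extension of $T$ to a connected complex domain.*

*(b) Suppose $g$ is real and $T(g)$ has spectral radius at most one. Then the roots of $q_g$ lie on the unit circle, and those of $b_g$ lie strictly inside it. The largest Jordan block on the circle has size $\nu$.*

*Proof.* Since $G$ is connected, $\mathcal O$ is an integral domain. Factor the minimal polynomial of $T$ into monic irreducibles over its fraction field. For a factor $f$, put $f^*(x)=x^{\deg f}f(1/x)$. Either $f$ and $f^*$ are coprime, or $f^*=f(0)f$ with $f(0)^2=1$. In the second case call $f$ reciprocal.

Let $q$ be the product of the distinct reciprocal factors, and let $\nu$ be their largest multiplicity. Let $b$ be the product of the other factors, with multiplicity. Write Bézout identities for the pairs $(q,q')$ and $(q,b)$, and for $(f,f^*)$ for each nonreciprocal $f$. Let $\omega$ be a common denominator for all factors and all these identities. If $\nu\ge1$, multiply $\omega$ by the numerator of a nonzero entry of $b(T)q(T)^{\nu-1}$.

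All identities can be evaluated where $\omega\ne0$, and they persist under analytic continuation. This proves (a).

For (b), each factor divides the characteristic polynomial, so its roots at $g$ lie in the closed unit disc. The roots of a reciprocal factor are closed under inversion, so they lie on the circle. Suppose a nonreciprocal $f_g$ had a root $\lambda$ on the circle. Then $1/\lambda=\bar\lambda$ would also be a root, so $f_g^*(\lambda)=0$, contradicting the Bézout identity. Finally, for $\nu\ge1$, the matrix $T(g)$ is annihilated by $b_gq_g^\nu$ but not by $b_gq_g^{\nu-1}$. This identifies the block size. $\square$

The next lemma is classical in substance. We prove the form we need, which allows a small set of training gravities to be discarded. Write $|\cdot|$ for Lebesgue measure.

**Lemma A.7 (Propagation of smallness).** *Let $\Omega\subset\mathbb C^{d_g}$ be open and connected. Let $Q\subset\Omega$ and $S\subset\Omega\cap\mathbb R^{d_g}$ be compact, with $|S|>0$. Let $\mathcal F$ be a family of holomorphic maps from $\Omega$ to a finite-dimensional space, of one of two kinds:*

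*(F) $\mathcal F=\{F(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is compact and $F$ is holomorphic on the product of a complex neighbourhood of $\Theta$ with $\Omega$;*

*(H) $\mathcal F$ is uniformly bounded.*

*Then there are $C,\delta>0$ and $\alpha\in(0,1]$, with $\alpha=1$ in case (F), such that*
$$\sup_Q\|f\|\le C\sup_E\|f\|^\alpha$$
*for all $f\in\mathcal F$ and all measurable $E\subset S$ with $|S\setminus E|\le\delta$.*

*Proof.* *Case (F).* Replace $S$ by the support of Lebesgue measure restricted to $S$. Enlarge $Q$ so that it contains a neighbourhood of $S$. Fix $(\theta_0,g_0)\in\Theta\times Q$. The holomorphic germs at this point form a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathfrak I$ be the ideal generated by the components of the maps $(\theta,g)\mapsto F(\theta,s)$, for $s\in S$.

Fix a component $F_a$ and an integer $k$. Let $\pi(g)$ be the Taylor polynomial of $F_a(\cdot,g)$ at $\theta_0$ of degree below $k$. A holomorphic function on $\Omega$ that vanishes on $S$ is zero. So every linear functional that vanishes on $\pi(S)$ vanishes on $\pi(\Omega)$. Choosing a basis from $\pi(S)$, we can write $\pi(g)=\sum_l\beta_l(g)\pi(s_l)$ with $s_l\in S$ and $\beta_l$ holomorphic. Thus
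$$F_a(\theta,g)-\sum_l\beta_l(g)F_a(\theta,s_l)\in\mathfrak m^k .$$
Krull's intersection theorem states that $\bigcap_k(\mathfrak I+\mathfrak m^k)=\mathfrak I$ in a Noetherian local ring. Hence $F_a\in\mathfrak I$.

Near $(\theta_0,g_0)$, each $F_a$ is therefore a finite combination of the generators, with holomorphic coefficients. The generators do not depend on $g$. By compactness, there are finitely many points $s_l\in S$ with
$$\|F(\theta,g)\|+\|\partial_gF(\theta,g)\|\le C\max_l\|F(\theta,s_l)\|\qquad\text{on }\Theta\times Q.$$
Take $r\le1/(2C)$ so small that the balls $B(s_l,r)$ lie in $Q$. Take $0<\delta<\min_l|S\cap B(s_l,r)|$. Then $E$ meets every ball, and the derivative bound gives $\max_l\|F(\theta,s_l)\|\le2\sup_E\|F(\theta,\cdot)\|$.

*Case (H).* We may assume that $f$ is scalar and $|f|\le1$. Put $\delta=|S|/2$. Cover $S$ by the cubes that meet it in a grid of small mesh $r$. Their total volume is bounded independently of $r$. So some cube $\mathcal I$ has $|E\cap\mathcal I|\ge\beta|\mathcal I|$, with $\beta>0$ independent of $r$ and $E$.

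Let $\mathcal B\supset\mathcal I$ be the concentric complex polydisc of radius $r$. For a polynomial $\pi$ of degree at most $k$, the inequality of Brudnyi and Ganzburg [1973] and Bernstein's growth inequality in each variable give, respectively,
$$\sup_{\mathcal I}|\pi|\le(4d_g/\beta)^k\sup_{E\cap\mathcal I}|\pi|,\qquad\sup_{\mathcal B}|\pi|\le5^{d_gk}\sup_{\mathcal I}|\pi| .$$
The Taylor polynomial of $f$ of degree $k$ at the centre has error at most $(C_0r)^k$ on $\mathcal B$, where $C_0$ depends only on $S$ and $\Omega$. With $\Lambda=5^{d_g}\cdot4d_g/\beta$, we obtain
$$\sup_{\mathcal B}|f|\le\Lambda^k\sup_E|f|+2(\Lambda C_0r)^k .$$
Fix $r\le1/(2\Lambda C_0)$ and optimize over $k$. This gives $\sup_{\mathcal B}|f|\le C\sup_E|f|^{\alpha_0}$ for some $\alpha_0>0$. There are finitely many possible polydiscs $\mathcal B$. Hadamard's three-circles theorem, applied on complex lines along finite chains of balls, carries the estimate from each of them to $Q$ with a smaller exponent. $\square$

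### A.4 Proof of Theorem 1

Choose a compact set $S$ of regular gravities, with $|S|>0$, on which $P_{\rm tr}$ dominates a positive multiple of Lebesgue measure. By (2), $\mathbb E\,\mathcal E(g)^2\le2e\,\epsilon_K^2$. For each $\delta>0$ and each model, Markov's inequality therefore gives a set $E\subset S$ with $|S\setminus E|\le\delta$ and
$$\|D_1(g)\|\le C_\delta\epsilon_1,\qquad\mathcal E(g)\le C_\delta\epsilon_K\qquad(g\in E).\tag{7}$$

*Step 1: a complex domain.* Take a compact connected subset of $G$ that contains $Q\cup S$. The law and the predictors extend holomorphically, with a uniform bound, to a connected complex neighbourhood $\Omega$ of it. For type (F), the extension is also holomorphic in $\theta$ near $\Theta$.

Removing the zero set of a nonzero holomorphic function does not disconnect a domain. So there is a connected open set $\Omega'\supset Q\cup S$ with compact closure in $\Omega\setminus\{\omega=0\}$. Lemma A.7 on $\Omega$, together with (7), gives
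$$\sup_{\overline{\Omega'}}\|D_1\|\le C\epsilon_1^\alpha.\tag{8}$$
Let $p_g=b_gq_g^\nu$, of degree $d$. Since $D_k=\sum_{j<k}A^{k-1-j}D_1T^j$, on $\overline{\Omega'}$ we have
$$\kappa\le C\|D_1\|,\qquad\|p_g(A)\|=\|D[p_g]\|\le C\|D_1\| .\tag{9}$$

*Step 2: the moments are holomorphic.* By compactness, choose $\varsigma\in(0,1/3)$ with two properties. On $\overline{\Omega'}$, each root of $q_g$ is at least $3\varsigma$ from all other distinct roots of $p_g$. On $Q\cup S$, the roots of $b_g$ have modulus at most $1-3\varsigma$.

Restrict to the models with $\sup_{\overline{\Omega'}}\|D_1\|\le c_1$. By (9), we can fix $c_1$ so that, throughout $\overline{\Omega'}$, every eigenvalue of $A(g)$ is within $\varsigma/2$ of a root of $p_g$. We also require $\kappa$ to be below the threshold of Proposition A.4. By (8), this subclass contains all models under consideration once $\epsilon_0$ is small. The subclass does not depend on $K$ or $\gamma$, and it stays fixed when $\epsilon_0$ is reduced further.

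If $\nu=0$, Proposition A.4(b) finishes the proof. Otherwise define, for $r\le n$,
$$F_r(g)=\Big(\sum_{\lambda:\,q_g(\lambda)=0}\lambda^aX_{\lambda,r}(g)\Big)_{0\le a<\deg q}.$$
Locally, the roots are holomorphic and the contours in (4) can be held fixed. The sums do not depend on how the roots are labelled. So $F_r$ is holomorphic on $\Omega'$. Inverting a Vandermonde matrix with bounded, separated nodes gives $\|F_r\|\asymp\max_\lambda\|X_{\lambda,r}\|$ uniformly.

For type (H), the maps $F_r$ are uniformly bounded by Cramer's rule, because the contours stay at least $\varsigma/2$ from all eigenvalues. For type (F), the subclass corresponds to a compact set $\Theta'\subset\Theta$. By uniform continuity, the eigenvalues stay within $2\varsigma/3$ of the roots for complex $\theta$ near $\Theta'$. Hence $F_r$ is jointly holomorphic there. In both cases Lemma A.7 applies to $F_r$ on $\Omega'$.

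*Step 3: transfer.* Suppose $N\ge2d-1$. Take $E$ as in (7), with the $\delta$ supplied by Lemma A.7 for $F_0,\dots,F_n$. For small $\epsilon_0$, Proposition A.4(a) gives $\|F_r\|\le C\epsilon_KN^{-r}$ on $E$. Let $\alpha$ now denote the smallest of the exponents obtained from Lemma A.7. Then
$$\|X_{\lambda,r}(g_\star)\|\le C\epsilon_K^\alpha\,(N^\alpha)^{-r}\qquad(g_\star\in Q,\ r\le n).\tag{10}$$
If $N<2d-1$, then $\epsilon_1\le C\epsilon_K$ by (2). In that case (10) follows directly from (8), (9) and $\|X_{\lambda,r}\|\le C\kappa$.

Finally, apply Proposition A.4(b) at $g_\star$ with $L=N^\alpha$ and $\kappa\le C\epsilon_1^\alpha$. This proves the theorem with $\varrho=1-2\varsigma$. $\square$

### A.5 Proof of Theorem 3

Here $b=1$. Let $B=\{g:\mathcal E(g)>c_1\}$, where $c_1$ is small enough that Lemma A.5 and Proposition A.4(a) apply almost everywhere off $B$. By (2) and Markov's inequality, $P_{\rm tr}(B)\le\tau$ when $c$ is small.

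For $f\in\mathcal P_{2d-1}$, we have $\mathbb E[f^2\mathbf 1_B]\le\mathbb E[\mathcal L\mathbf 1_B]\,\mathbb Ef^2\le\frac12\mathbb Ef^2$. Therefore
$$f(g_\star)^2\le2\mathcal L(g_\star)\,\mathbb E[f^2\mathbf 1_{B^c}].\tag{11}$$

Define $Z_{a,r}=D[x^aq^r]$ for $0\le a<\ell$. For $r\le n$, its entries lie in $\mathcal P_{a+r\ell}\subset\mathcal P_{2d-1}$. Off $B$,
$$Z_{a,r}=\sum_\lambda\frac1{2\pi i}\oint_{\mathcal C_\lambda}\zeta^aq(\zeta)^r\,\mathcal R\,d\zeta .$$
The polynomial $x^aq^r$ vanishes to order $r$ at each $\lambda$. So $Z_{a,r}$ is a combination of the $X_{\lambda,r'}$ with $r\le r'<2d$, with bounded coefficients. Proposition A.4(a) gives $\|Z_{a,r}\|\le C\mathcal EN^{-r}$ off $B$. Applying (11) to each entry yields
$$\|Z_{a,r}(g_\star)\|\le C\eta N^{-r}\qquad(r\le n).\tag{12}$$

From now on we work at $g_\star$. For $r\ge\nu$ we have $Z_{a,r+\nu}=q(A)^\nu Z_{a,r}$. Also $\|q(A)^\nu\|=\|Z_{0,\nu}\|\le N^{-\nu}$ when $c$ is small. So (12) holds for all $r$. Expanding $x^j$ in the basis $\{x^aq^i\}$ gives
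$$\|D[x^jq^r]\|\le C\eta N^{-r}\qquad(j<2d,\ r\le n).$$
The case $r=0$ gives $\kappa\le C\eta$. Lemma A.3 with $f=q^r$ and $\chi=((\zeta-\lambda)/q(\zeta))^r$ then gives $\|X_{\lambda,r}\|\le C\eta N^{-r}$ for $r\le n$. Proposition A.4(b) completes the proof. $\square$

### A.6 Proof of Theorem 2

On the compact set $\operatorname{supp}P_{\rm tr}\cup\{g_\star\}$, the Riesz projectors for the roots of $q_g$ are bounded, and the roots of $b_g$ stay in a disc of radius below one. Hence $\|T(g)^k\|_2\le B(k+1)^{\nu-1}$ there, for some constant $B$.

Let $\|U\|_2=1$. For $1\le j\le k$, the coefficient of $\theta^j$ in $(T+\theta U)^k$ is a sum of $\binom kj$ words $T^{k_0}U\cdots UT^{k_j}$ with $\sum_i(k_i+1)=k+1$. The AM–GM inequality gives $\prod_i(k_i+1)\le(2k)^{j+1}/j!$. Put $u=2k(\theta B)^{1/\nu}$. The term of order $j$ then has spectral norm at most $B(2k)^{\nu-1}(u^j/j!)^\nu$. For $j_0\ge1$, the terms of order at least $j_0$ therefore sum to at most
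$$B(2k)^{\nu-1}u^{\nu j_0}e^{\nu u}.\tag{13}$$

*Training error.* Set $\theta=c_1\epsilon N^{-n}$. Since $n\ge\nu$, a small $c_1$ ensures $\nu u\le k/(8N)$. Then (13) with $j_0=1$ gives $\|D_k\|\le C\theta k^ne^{k/(8N)}$. By (2),
$$\epsilon_K^2\le\frac{C\theta^2}N\sum_{k\ge1}k^{2n}e^{-k/(4N)}\le Cc_1^2\epsilon^2 .$$
Also $\epsilon_1\le C\theta$. Both errors are at most $\epsilon$ for small $c_1$.

*Test error.* At $g_\star$, choose an eigenvalue $\lambda$ on the unit circle whose Riesz projector $\Pi$ satisfies $J=(T-\lambda)^{\nu-1}\Pi\ne0$. Choose a matrix unit $U$ with $JUJ\ne0$. The first-order coefficient $M_h=\sum_{j<h}T^{h-1-j}UT^j$ satisfies
$$\Pi M_h\Pi=\sum_{0\le a,a'<\nu}\binom h{a+a'+1}\lambda^{h-1-a-a'}(T-\lambda)^a\,\Pi U\Pi\,(T-\lambda)^{a'} .$$
The term $a=a'=\nu-1$ has norm $\binom hn\|JUJ\|$, and the others are $O(h^{n-1})$. So $\|M_h\|_2\ge c_2h^n$ for $h\ge h_0$, with $c_2$ and $h_0$ independent of $c_1$.

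If $h\le N\epsilon^{-1/n}$, then $\theta h^\nu\le\theta h^n\le c_1$. By (13) with $j_0=2$, the higher-order terms are at most $Cc_1\theta h^n$. For small $c_1$, we conclude that $\|D_h(g_\star)\|\ge\frac12c_2\theta h^n$. $\square$

### A.7 What cannot be improved

**Proposition A.8 (The coverage factor is sharp).** *Let $g$ be scalar, $\psi=(1,g)^\top$, $\gamma=1$, $\nu\ge1$ and $\mathbb Eg^{2n}<\infty$. In each case below there are an affine law with $(T-I)^\nu=0$ and affine predictors $A_\theta$, with $W=I$ and $\epsilon_K$ proportional to $\theta>0$, such that $D_h(g_\star)\neq0$ and*
$$\|D_h(g_\star)\|\ge\Lambda\,\epsilon_K\,(h/K)^n\qquad\text{for all large }K\text{ and all }h\ge K .$$
*(a) If $P_{\rm tr}$ has infinite support, this holds with $\Lambda=\sqrt{\mathcal L_n(g_\star)}$.*

*(b) If $P_{\rm tr}$ is supported on at most $n$ points, all different from $g_\star$, it holds with $\Lambda=cK$.*

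*Proof.* Let $f=l_1\cdots l_n$ be a product of real polynomials of degree at most one. Let $A_\theta$ be the $2\nu\times2\nu$ upper bidiagonal matrix with unit diagonal and superdiagonal $l_1,\dots,l_n$, except that $l_\nu$ is multiplied by $\theta$. Put $T=A_0$, so that $(T-I)^\nu=0$.

The $(i,j)$ entry of $D_k$ is $-\theta\binom k{j-i}l_i\cdots l_{j-1}$ if $i\le\nu<j$, and zero otherwise. The corner entry is $-\theta\binom knf$. Hence, for $h\ge K\ge n$,
$$\epsilon_K^2=\theta^2\binom Kn^2\Big[\frac{1+o(1)}{2n+1}\,\mathbb Ef^2+O(K^{-2})\Big],\qquad\|D_h(g_\star)\|\ge\theta\binom Kn\Big(\frac hK\Big)^n|f(g_\star)| .$$

For (b), let $f$ vanish exactly on the support of $P_{\rm tr}$.

For (a), let $f\in\mathcal P_n$ be the reproducing kernel at $g_\star$, so that $\mathbb Ef^2=f(g_\star)=\mathcal L_n(g_\star)$. It remains to recall why $f$ has only real roots. Otherwise $f=f_1f_2$ with $f_2$ a strictly positive quadratic. The reproducing property applied to $(g-g_\star)^2f_1$ would then give $\mathbb E[f_2f_1^2(g-g_\star)^2]=0$. This is impossible when the support is infinite. $\square$

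Two training gravities make $M_\psi$ positive definite. Part (b) shows that, for $\nu\ge2$, they need not give a bound that is uniform in $K$.

The last three examples use $W=I$, $\gamma=1$ and a uniform training distribution.

- **Exceptional gravities must be excluded.** Take $T=\operatorname{diag}(1,g)$ and $A=\operatorname{diag}(1,g+\theta)$ with $0<\theta\le1/4$, and train on $[0,1/2]$. Then $\epsilon_1,\epsilon_K\le C\theta$, while $\|D_K(1)\|\ge K\theta$.
- **With damping, the one-step error is needed.** Take $T=0$ and $A=g$, and train on $[0,1/2]$. Then $\epsilon_K\le K^{-1/2}$, while $|D_K(2)|=2^K$.
- **Type (H) can force $\alpha<1$.** On $G=(-4,4)$, take $T=1$ and $A=1+(g/4)^j$, and train on $[-1,1]$. If $\epsilon=K4^{-j}\le1$, then $\epsilon_1,\epsilon_K\le2\epsilon$, while $|D_h(2)|\ge h2^{-j}=\epsilon^{1/2}h/K^{1/2}$. Both the training error and the rollout length are raised to a power below one, as in Theorem 1.
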